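# Pattern languages are described by augmented regular expressions of linear size: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**—A short proof is given of the theorem of Alquézar and Sanfeliu that Augmented Regular Expressions (AREs) cover all pattern languages. A string is recorded by one list of zeros and ones for each alphabet symbol, and it is copied by equating these lists. A pattern of length $n$ over $m$ symbols yields an ARE with no unions, at most two levels of stars and $O(mn)$ symbols, whereas the original construction is exponential in $m$. As in that construction, the underlying regular expression may be ambiguous.

Augmented regular expressions · Pattern languages · Regular expressions · Descriptional complexity

## 1. INTRODUCTION

Pattern languages<sup>(1)</sup> express that certain substrings are equal. Augmented Regular Expressions (AREs), due to Alquézar and Sanfeliu,<sup>(2)</sup> express linear relations among the iteration counts of the stars of a regular expression (RE). The main positive result on their expressive power, Theorem 3.2 of reference (2), states that AREs cover all pattern languages, at a size exponential in the number $m$ of alphabet symbols.

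The difficulty is that the iteration count of $(a_1+\cdots+a_m)^*$ reveals only the length of the string matched. The original proof removes the unions one at a time by the rule $(P+Q)^*=(P^*Q)^*P^*$. Each step duplicates a subexpression, and an induction leads to an RE with $2^m-1$ stars. Every occurrence of a pattern variable is then replaced by a copy of this RE, and corresponding stars are equated.

In this paper that last step is kept, while the recursive elimination is replaced by one explicit expression whose counts spell out the string. No induction or auxiliary theorem is needed, and the size drops to linear in $m$. The exponential upper bound, which is what the original argument establishes, follows a fortiori. If the size clause is read instead as a lower bound on every ARE for the language, it is false.

The definitions are recalled in Section 2, and the theorem is proved in Section 3. Section 4 compares the proof with earlier work.

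## 2. PATTERNS AND AUGMENTED REGULAR EXPRESSIONS

### 2.1. Pattern languages

Let $\Sigma=\{a_1,\ldots,a_m\}$, with $m\ge1$.

**Definition 2.1.** A *pattern* $p$ is a non-empty string of symbols of $\Sigma$ and variables. Its language $L(p)$ consists of the strings obtained by choosing a string $\sigma(x)\in\Sigma^+$ for each variable $x$ and substituting it for all occurrences of $x$. Allowing $\sigma(x)\in\Sigma^*$ gives the *erasing* language<sup>(3)</sup> $L_E(p)$.

### 2.2. Star instances and constraints

**Definition 2.2.**<sup>(2)</sup> An *ARE* is given by an RE $R$, whose stars are labelled by distinct natural-valued *star variables*, and a set of independent linear equations in these variables, the *constraints*. In a parsing of a string by $R$, each use of a star produces an *instance* of its variable, namely the number of cycles made through its operand. The ARE describes the strings having some parsing whose instances satisfy all the constraints.

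Only REs with no unions and at most two levels of stars will be constructed. For these, a parsing gives one number to each first-level (outermost) variable $u$. To each variable $v$ inside the operand of $u$ it gives a list $v(1),\ldots,v(u)$, with one entry per cycle; $u$ is called the *father* of $v$. Two kinds of constraint will be used:

1. A linear equation among first-level variables. It has its ordinary meaning.
2. An equation $v'=v$ between second-level variables whose fathers are constrained to be equal. It means that the two lists agree entry by entry.

Both kinds belong to the original formalism, and the second is used in reference (2) to describe the pattern $xx$. Appendix A checks that this wording agrees with the constraint-testing algorithm given there.

The *size* of an ARE is the number of symbols in $R$ and in the constraints, where a star variable counts as one symbol and terms with coefficient zero are omitted.

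## 3. DESCRIBING PATTERN LANGUAGES BY AREs

Consider first the string $bacca$ and the expression

$$a^{t_1}b^{t_2}c^{t_3}\,(a^{v_1}b^{v_2}c^{v_3})^{u}.$$

Match the first symbol before the parenthesis, and each later symbol in a cycle of its own. Then $(t_1,t_2,t_3)=(0,1,0)$, $u=4$, and the lists are as follows.

| symbol matched | $a$ | $c$ | $c$ | $a$ |
|---|---|---|---|---|
| $v_1$ | 1 | 0 | 0 | 1 |
| $v_2$ | 0 | 0 | 0 | 0 |
| $v_3$ | 0 | 1 | 1 | 0 |

Another copy of the expression with the same instances must match $bacca$ too. The general case works in the same way.

**Theorem 3.1.** *For every pattern $p$ of length $n$ over an alphabet of $m$ symbols, each of $L(p)$ and $L_E(p)$ is described by an ARE of size $O(mn)$, whose underlying (possibly ambiguous) RE has no unions and at most two levels of stars.*

*Proof.* Keep the constant symbols of $p$, and replace each occurrence of a variable by a *block*

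$$a_1^{t_1}\cdots a_m^{t_m}\,\bigl(a_1^{v_1}\cdots a_m^{v_m}\bigr)^{u} \tag{1}$$

with fresh star variables. For each pattern variable $x$, impose on its first block the constraint

$$t_1+\cdots+t_m=1. \tag{2}$$

Tie each later block of $x$, written with primes, to the first by

$$u'=u,\qquad t_i'=t_i,\qquad v_i'=v_i\qquad(1\le i\le m). \tag{3}$$

Each position of $p$ contributes $O(m)$ symbols, so the size is $O(mn)$.

Suppose that a string has a parsing satisfying the constraints. The substring matched by a block is

$$a_1^{t_1}\cdots a_m^{t_m}\prod_{j=1}^{u}\Bigl(a_1^{v_1(j)}\cdots a_m^{v_m(j)}\Bigr),$$

which depends only on the instances of that block. By (3), all blocks of $x$ match the same substring $\sigma(x)$, and by (2) it is non-empty. Hence the string belongs to $L(p)$.

Conversely, let a string be obtained from $p$ by a substitution $\sigma$, and write $\sigma(x)=b_0b_1\cdots b_q$ with each $b_j\in\Sigma$. In every block of $x$ choose

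$$u=q,\qquad t_i=[\,b_0=a_i\,],\qquad v_i(j)=[\,b_j=a_i\,]\quad(1\le j\le q),$$

where a bracket is 1 if its condition holds and 0 otherwise. Each of these blocks matches $\sigma(x)$, and (2) and (3) hold. Hence the ARE describes exactly $L(p)$.

For $L_E(p)$, omit the prefix $a_1^{t_1}\cdots a_m^{t_m}$ and all constraints on the $t_i$. The same argument applies with $\sigma(x)=b_1\cdots b_q$ and $q\ge0$. □

The constraints are independent, as Definition 2.2 requires, since each primed variable occurs in just one equation and the equations (2) involve disjoint sets of variables. If the solved form preferred in reference (2) is wanted, it suffices to write the equations for $t_m$ and each $t_m'$ with right-hand side $1-t_1-\cdots-t_{m-1}$.

The linear dependence on the alphabet cannot be improved.

**Corollary 3.2.** *For a fixed pattern $p$ containing a variable, the least size of an ARE describing $L(p)$ over an alphabet of $m$ symbols is $\Theta(m)$. The same holds for $L_E(p)$.*

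*Proof.* Theorem 3.1 gives the upper bound. Every alphabet symbol occurs in some string of the language, so it must occur in the underlying RE. □

## 4. CONCLUSIONS

The inclusion of the pattern languages in the ARE languages has been obtained by reading a string off its star instances. The table compares the blocks used for one occurrence of a variable. Its first row takes the original elimination in the order $a_1,\ldots,a_m$.

| Construction | Block | Stars | Levels |
|---|---|---|---|
| Reference (2) | $E_m$, where $E_1=a_1^*$ and $E_i=(E_{i-1}a_i)^*E_{i-1}$ | $2^m-1$ | $m$ |
| Theorem 3.1, erasing | $(a_1^*\cdots a_m^*)^*$ | $m+1$ | 2 |
| Theorem 3.1, non-erasing | expression (1) | $2m+1$ | 2 |

To verify that equal instances of $E_m$ give equal strings, one must follow the recursion through all its levels. Here that fact is a single formula. Moreover, $E_m$ matches the empty string, so the original construction as written describes $L_E(p)$. The prefix in (1) and constraint (2) supply the non-erasing case.

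One difference should be noted: $E_m$ is unambiguous, while the present blocks in general are not. The definition of an ARE allows ambiguity, and the original proof also relies on this, since its RE $E_mE_m$ for the pattern $xx$ is ambiguous. Thus neither construction makes the efficient recognition method of reference (2), which assumes an unambiguous RE, available for patterns in general. The proof above does not exploit cycles that match the empty string. The first inclusion holds for all parsings and the second uses one symbol per cycle, so the theorem is valid whether or not such cycles are admitted.

Finally, the ingredients should be located with respect to earlier work. Copying a block and equating its stars is the idea of Alquézar and Sanfeliu,<sup>(2)</sup> whose proof is the only earlier one known to the present author. The equality $\Sigma^*=(a_1^*\cdots a_m^*)^*$ is a form of the classical rule $(P+Q)^*=(P^*Q^*)^*$, a standard tool for union-free languages.<sup>(4)</sup> That rule is equation (8) of reference (2), where it is set aside in the learning method because it introduces ambiguity. Exponent variables also appear in synchronized regular expressions,<sup>(5)</sup> and Grätz<sup>(6)</sup> translates backreferences into synchronized expressions by labelling subexpressions and copying them. In his setting unions carry labels as well as stars, whereas an ARE constrains only stars. The contribution here is the observation that the classical two-level expression already records enough to copy any string.

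## APPENDIX A

*Agreement with the original constraint test*

Algorithm 1 of reference (2) compresses instances before comparing them. For a constraint between variables in different blocks, a second-level variable with a constant list is reduced to a single value and is "housed" at the root of the star tree. A variable with a non-constant list is housed at its father. The test requires the two housing nodes to coincide or to have equal instances, and then compares values row by row. First-level variables are all housed at the root, so equations among them keep their ordinary meaning.

Consider $v'=v$ with fathers $u'$ and $u$. If $u'\ne u$, the parsing is already rejected by (3). Otherwise let $u'=u=q$. If $q=0$, both lists are empty and the test accepts. If $q\ge1$, there are three cases.

1. Both lists are constant. Their values are compared at the root, and they agree exactly when the lists do.
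2. Neither list is constant. The housing nodes $u'$ and $u$ have equal instances, and the lists are compared entry by entry.
3. Exactly one list is constant. Then $q\ge2$ and the lists differ. One variable is housed at the root, with one row, and the other at its father, with $q$ rows, so the test rejects.

In every case the test accepts exactly when the lists are equal, as stated in Section 2.2.
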